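# Regularized Greedy Training from the Optimal Number of Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burger and Hofinger proved that a suitably stopped greedy algorithm recovers a function with error $\mathcal O(\delta^{1/3})$ from an $L^2$-perturbation of size $\delta$. Later work gives $\mathcal O(\delta)$, again with the perturbed function known on the whole domain. We determine how many of its point values are needed. For ridge networks of order $q\ge1$ in $d$ variables, a greedy algorithm that reads $m$ values attains the root mean square error $\mathcal O(\delta+m^{-1/2-q/d})$, without a logarithmic factor. For ReLU$^q$ networks no randomized or adaptive method has a better order. The network size is that of the best known result for complete data, and the approximations also converge in stronger Sobolev norms. Sigmoidal networks are included, and radial basis functions are treated up to a logarithm.

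**Keywords:** Greedy Approximation, Data Noise, Missing Measurements, Neural Networks, Sampling Numbers

**AMS Subject Classification:** 41A46, 41A25, 47A52, 65D15

## 1 Introduction

Greedy algorithms build a network one node at a time from a bounded set $G$ of admissible nodes. If $f$ belongs to the closed convex hull $\overline{\mathrm{co}}(G)$, then $n$ steps give an error of order $n^{-1/2}$ (cf. [3, 8]). Burger and Hofinger [5, Theorem 3.5] considered data $f^\delta$ with $\|f-f^\delta\|\le\delta$ and found a stopping rule for which

$$\|f-f_n^\delta\|=\mathcal O(\delta^{1/3}).\tag{1.1}$$

Their algorithm uses $f^\delta$ on the whole domain, and they leave the treatment of missing measurements open.

To describe later progress, consider the ReLU$^q$ nodes $(\omega\cdot x+b)_+^q$ in $d$ variables. The results closest to ours fall into three groups:

- *Complete data:* Barron, Cohen, Dahmen and DeVore [4] obtain the error $\mathcal O(\delta)$ with $\mathcal O(\delta^{-2})$ nodes. Siegel and Xu [14] reduce this to $\mathcal O(\delta^{-2d/(d+2q+1)})$ nodes with the orthogonal greedy algorithm (see also [9]). That algorithm has no general bound on its coefficients.

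- *Generalization bounds:* for $m$ random measurements with noise of fixed variance, the rates in [4, 13] are slower than $m^{-1/2}$. For small noise, the estimates of Srebro, Sridharan and Tewari [16] give $\delta+m^{-1/2}$, with logarithmic factors in the second term.

- *Sampling recovery:* least squares in a fixed linear space [6] is limited by the Kolmogorov width, which is of order $m^{-(2q+1)/(2d)}$ [15]. Nonlinear recovery is understood up to logarithms for certain classes described by bounded orthonormal systems [7]. In particular, Voigtlaender [17] obtains $m^{-1/2-s/d}$, up to logarithms, for the Fourier-analytic Barron class of smoothness $s$. Ridge nodes do not form such a system.

In this paper we keep the noise model of [5], but let the algorithm read only $m$ point values of $f^\delta$. The points must be random, since an $L^2$-bound says nothing about prescribed values. Our main result, Theorem 3.7, is the estimate

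$$\big(\mathbb E\|f-f_n^\delta\|^2\big)^{1/2}\le C\big(\delta+m^{-\frac12-\frac qd}\big).\tag{1.2}$$

Theorem 5.1 gives the matching lower bound. Thus (1.1) improves to $\mathcal O(\delta)$ with $\mathcal O(\delta^{-2d/(d+2q)})$ measurements and the network size of [14]. For $d\ge2$, (1.2) improves the above bounds for ReLU$^q$ networks from finite data by a power of $m$. The proof also determines the order of the $L^2$ sampling numbers of this class, which to our knowledge was not known.

The main step is a sampling inequality. We subtract a local interpolant, as in Bakhvalov's quadrature method [2], and compare the level sets of the remainder with their sample counts, as in margin bounds from learning theory. This leaves a logarithm, which we remove in two steps. First we repair a random point set on all scales. Then we show that the peaks of a network of small energy form clusters that essentially use disjoint sets of nodes. Point sets with related properties occur in the study of dense forests [1].

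Section 2 contains the greedy algorithm in an abstract setting. In Section 3 we construct the measurement points and prove (1.2). Section 4 treats particular networks and stronger norms, and Section 5 contains the lower bounds.

## 2 Greedy Approximation

Point values control a network only if its coefficients are controlled. We therefore use forward selection with a quadratic penalty (cf. [12]). The analysis adapts the volume argument of [14, 9], to which the rate in the number of nodes is due.

### 2.1 Preliminaries

Let $G$ be a nonempty bounded subset of a real Hilbert space $Y$. We assume that its Kolmogorov widths satisfy

$$d_l(G;Y):=\inf_{\dim V\le l}\ \sup_{g\in G}\operatorname{dist}(g,V)\le W(l+1)^{-\alpha},\qquad l\ge0,\tag{2.1}$$

for some $\alpha\ge0$. Every bounded set satisfies this with $\alpha=0$.

### 2.2 The Greedy Algorithm

**Algorithm 2.1.** Greedy approximation of data $f^\delta\in Y$ with tolerance $\varepsilon\in(0,1]$.

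*Initialization:* Set $n=\lceil\varepsilon^{-2/(1+2\alpha)}\rceil$, $\lambda=n^{-2\alpha}$ and $r_0=f^\delta$.

*Iteration:* For $k=1,\dots,n$:

- Find $g_k\in G$ with $|\langle r_{k-1},g_k\rangle|\ge\frac12\sup_{g\in G}|\langle r_{k-1},g\rangle|$.
- Let $c\in\mathbb R^k$ minimize $\|f^\delta-\sum_{i\le k}c_ig_i\|_Y^2+\lambda\sum_{i\le k}c_i^2$.
- Set $f_k^\delta=\sum_{i\le k}c_ig_i$ and $r_k=f^\delta-f_k^\delta$.

**Theorem 2.2.** *Assume (2.1), let $f\in\overline{\mathrm{co}}(G)$, and put $\eta=\|f-f^\delta\|_Y$. Then the output of Algorithm 2.1 satisfies*

$$\|f-f_n^\delta\|_Y\le3\eta+C\varepsilon,\qquad \sum_{i\le n}|c_i|\le C(1+\eta/\varepsilon),$$

*where $C$ depends only on $W$ and $\alpha$.*

*Proof.* Put $A_k=\sum_{i\le k}g_i\otimes g_i$ and $M_k=(I+A_k/\lambda)^{-1}$. Then $r_k=M_kf^\delta$, and the minimal value in step $k$ is $J_k=\langle r_k,f^\delta\rangle\ge\|r_k\|_Y^2$. With $\theta_k=1+\langle M_{k-1}g_k,g_k\rangle/\lambda$, the rank-one update formulas give

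$$J_k=J_{k-1}-\frac{\langle r_{k-1},g_k\rangle^2}{\lambda\theta_k},\qquad \prod_{k\le n}\theta_k=\det(I+A_n/\lambda).$$

The decreasing eigenvalues of $A_n$ satisfy $\sum_{j>l}\sigma_j\le n\,d_l(G;Y)^2$. Taking $l=\lfloor j/2\rfloor$ yields $\sigma_j/\lambda\le W^2(2n/j)^{1+2\alpha}$. Since $n^n/n!\le e^n$, the geometric mean of the $\theta_k$ is at most $\Theta=(1+W^2)(2e)^{1+2\alpha}$.

Suppose that $J_n>4\eta^2$. Then for $k\le n$,

$$J_{k-1}\le\langle r_{k-1},f\rangle+\eta J_{k-1}^{1/2}\le2|\langle r_{k-1},g_k\rangle|+\tfrac12J_{k-1}.$$

Hence $J_k^{-1}-J_{k-1}^{-1}\ge(16\lambda\theta_k)^{-1}$. Summation and the inequality of arithmetic and geometric means give $J_n\le16\Theta\lambda/n$. In either case,

$$J_n^{1/2}\le2\eta+4\Theta^{1/2}n^{-1/2-\alpha}.$$

The assertions follow from $\|f-f_n^\delta\|_Y\le\eta+J_n^{1/2}$ and $\sum|c_i|\le(nJ_n/\lambda)^{1/2}$. □

With complete data and $\varepsilon=\delta$, this gives the error $\mathcal O(\delta)$ for every bounded $G$. Below, $Y$ will be a finite-dimensional space of measurements.

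## 3 Greedy Algorithms with Noise and Missing Measurements

Let $\Omega=[0,1]^d$, let $\|\cdot\|$ be the norm of $L^2(\Omega)$, and let $q\ge1$ be an integer. We write

$$g_{\omega,b}(x)=(\omega\cdot x+b)_+^q,\qquad G_q=\{\pm g_{\omega,b}:|\omega|=1,\ |b|\le2\sqrt d\}.$$

The *variation norm* $|h|_q$ is the least $a\ge0$ with $h\in a\,\overline{\mathrm{co}}(G_q)$. Since $G_q$ is compact in $C(\Omega)$, the closures in $C(\Omega)$ and $L^2(\Omega)$ agree. The nodes with $b\ge\sqrt d$ span the polynomials of degree at most $q$.

Constants depend only on $d$ and $q$ unless stated otherwise. The Lebesgue measure of a set $A$ is denoted by $|A|$.

### 3.1 Local Interpolation and Level Sets

We first work in coordinates in which the mesh size is one. A *cell* is a cube $Q=z+[0,1)^d$ with $z\in\mathbb Z^d$. Given a shift $\zeta\in[0,\frac1{q+1})^d$, its *grid points* are $z+\zeta+\frac1{q+1}\{0,\dots,q\}^d$. Let $\Pi$ denote cellwise tensor product interpolation of degree $q$ at these points.

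The *stencil* of $x\in Q$ consists of $x$ and the grid points of $Q$. If $S_h(x)$ is the sum of $h^2$ over this stencil, then

$$|(h-\Pi h)(x)|^2+\sup_Q|\Pi h|^2\le CS_h(x).\tag{3.1}$$

The function $g_{\omega,b}-\Pi g_{\omega,b}$ vanishes on each cell that misses the hyperplane $\omega\cdot x+b=0$. On the other cells $|\omega\cdot x+b|\le\sqrt d$. We can therefore fix $\kappa=\kappa(d,q)>0$ such that $u_{\omega,b}=\kappa(g_{\omega,b}-\Pi g_{\omega,b})$ is bounded by $1$ and is $1$-Lipschitz on every cell.

Let $\mathcal H$ be the set of finite sums

$$h=\kappa\sum_ic_ig_{\omega_i,b_i},\qquad\sum_i|c_i|\le1,\quad|\omega_i|=1,\quad b_i\in\mathbb R.\tag{3.2}$$

We call $u=h-\Pi h$ the *remainder* of $h$. It is also bounded by $1$ and $1$-Lipschitz on every cell.

We use the following result of Matoušek, Welzl and Wernisch [10]. Suppose a family of sets cuts at most $Aj^V$ subsets from any $j$ points, where $V\ge2$. Then for every finitely supported probability measure and $0<t\le1$ there is a list of at most $C(A,V)t^{-p}$ points whose empirical measure differs from the given one by at most $t$ on every set of the family. Here

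$$p=2-\frac1{V+1}\in(1,2).$$

In [10] the exponent is $2-2/(V+1)$, up to a logarithmic factor, and the measure is uniform. Rational approximation of the weights and repetition of points give the stated form.

**Lemma 3.1.** *There is $p=p(d,q)\in(1,2)$ with the following property. Let $D$ be a union of cells contained in a cube of side $\ell\ge1$, and let $0<t\le1$. Then the remainders, for all $h\in\mathcal H$ and all $\zeta$, have a $t/4$-net $\mathcal N_t$ in the supremum norm on $D$ with*

$$\log\#\mathcal N_t\le Ct^{-p}\log(2\ell/t).$$

*Proof.* A remainder $u$ is the mean of $su_{\omega,b}$ under a finitely supported probability measure on triples $(s,\omega,b)$ with $s\in\{0,\pm1\}$. Each value $u_{\omega,b}(x)$ has the form $\sum_ja_j(\omega\cdot z_j+b)_+^q$ with $1+(q+1)^d$ terms. Consider the sets

$$\Big\{(s,\omega,b):s\sum_ja_j(\omega\cdot z_j+b)_+^q>r\Big\}.$$

Membership of a given triple is decided by the signs of boundedly many polynomials of degree at most $q+1$ in the parameters $(a_j,z_j,r)$. By Warren's bound on sign patterns [18], the result quoted above applies, with $A$ and $V$ depending only on $d$ and $q$.

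Use it with accuracy $t/16$ and integrate over $r\in[-1,1]$. This shows that $u$ is uniformly within $t/8$ of an average of at most $Ct^{-p}$ functions $su_{\omega,b}$.

After an integer translation we may assume $|x|\le C\ell$ on $D$. The terms that do not vanish on $D$ then have $|b|\le C\ell$. In the supremum norm on $D$ they are $C\ell^q$-Lipschitz functions of $(\omega,b,\zeta)$. Rounding these parameters leaves at most $(2\ell/t)^C$ choices for each term and adds an error of at most $t/8$. □

A *sample* on $D$ consists of one point in each cell of $D$. In a *random sample* these points are independent and uniformly distributed in their cells.

**Lemma 3.2.** *For $D$ and $\ell$ as above there is a Borel set of samples, called good for $D$, which contains a random sample with probability at least $1-1/(2\ell)$. Every good sample $X$ satisfies*

$$|\{x\in D:|u(x)|>t\}|\le2\,\#\{x\in X:|u(x)|>t/4\}+Ct^{-p}\log(2\ell/t)\tag{3.3}$$

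*for all $h\in\mathcal H$, all $\zeta$ and $0<t\le1$. Moreover,*

$$\int_Dh^2\le C\sum_{x\in X}S_h(x)+C\log(2\ell).\tag{3.4}$$

*Proof.* For a Borel set $A\subset D$, independence gives

$$\mathbb E\,e^{-\#(X\cap A)}=\prod_Q\big(1-(1-e^{-1})|A\cap Q|\big)\le e^{-|A|/2}.$$

Thus $|A|\le2\#(X\cap A)+2a$ fails with probability at most $e^{-a}$. Call $X$ good if this inequality holds for all $t=2^{-j}$, $j\ge0$, and all $w\in\mathcal N_t$, with

$$A=\{x\in D:|w(x)|>3t/4\},\qquad a=\log(2^{j+2}\ell\,\#\mathcal N_t).$$

The failure probabilities add up to at most $1/(2\ell)$.

If $|u-w|\le t/4$ on $D$, then $\{|u|>t\}\subset A\subset\{|u|>t/2\}$ within $D$. Rounding a general $t$ down to a power of two gives (3.3). To obtain (3.4), multiply (3.3) by $2t$, integrate over $(0,1)$, and use $p<2$ and (3.1). □

### 3.2 Choice of the Measurement Points

Let $R\ge2$ be a power of two and $\Omega_R=[0,R)^d$. Dyadic cubes are half-open and have side at least one. Let $\Gamma$ be the union of the cells of $\Omega_R$ at distance at most $\sqrt R$ from its boundary. Put $\Lambda=\log_2R$ and $C_0=2\sum_{j\ge1}j^d2^{2-j}$.

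**Method 3.3.** Construction of a discrete measure $\mu$ on $\Omega$.

- Draw independent random samples $X_1,X_2,\dots$ on $\Omega_R$. For each dyadic cube $D\subset\Omega_R$, let $\tau_D$ be the first $j$ for which $X_j\cap D$ is good for $D$.
- In each cell $Q$ keep the points of the first $\tau(Q)=\max_{D\supset Q}\tau_D$ samples. Call the resulting list $X$. Start afresh if $\sum_Q\tau(Q)^d>C_0R^d$.
- Draw random samples on the dilated set $\Lambda\Gamma$ until one is good, with $\ell=\Lambda R$. Call it $X'$.
- Draw $\zeta$ uniformly and independently. Let $\nu$ put mass $1$ at every point of the stencil of each $x\in X$. Add mass $\Lambda^{-d}$ at $y/\Lambda$ for every point $y$ of the stencil of each $x\in X'$. Repeated points accumulate their masses.
- Let $\mu$ be the image of $R^{-d}\nu$ under $x\mapsto x/R$.

The construction depends only on $d$, $q$ and $R$ and does not use the data. We make no claim that the test for goodness is computationally efficient.

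**Lemma 3.4.** *Method 3.3 terminates almost surely. The measure $\mu$ has at most $CR^d$ atoms and total mass at most $C$. For every measurable $\phi\ge0$,*

$$\mathbb E\int\phi\,d\mu\le C\int_\Omega\phi\,dx.\tag{3.5}$$

*Furthermore, $G_q$ satisfies (2.1) in $Y=L^2(\mu)$ with $\alpha=(2q+1)/(2d)$ and $W\le C$.*

*Proof.* In a single attempt, for $j\ge1$,

$$\mathbb P(\tau(Q)>j)\le\sum_{l\ge0}2^{-(l+1)j}\le2^{1-j}.$$

Hence $\mathbb E\tau(Q)^d\le C_0/2$, and by Markov's inequality an attempt is accepted with probability at least $1/2$. We have $\#X\le C_0R^d$ and $\#X'\le C\Lambda^dR^{d-1/2}\le CR^d$. This gives the bounds on the number of atoms and on the mass.

The event $\tau(Q)\ge j$ depends only on $X_1,\dots,X_{j-1}$. In a single attempt, the expected sum of a nonnegative function over $X\cap Q$ therefore equals $\mathbb E\tau(Q)$ times its integral over $Q$. Its expected sum over the grid points is $(q+1)^d$ times that integral, and $\zeta$ is independent of the samples. Conditioning on acceptance at most doubles these expectations. The same holds for $X'$, and (3.5) follows by scaling.

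For the widths, divide $\Omega$ into cubes $D$ of side $1/j$, where $j\le R$ is a power of two. Put $a_D=j^d\mu(D)\ge1$. Since $\nu(Q)\le C\tau(Q)$, Jensen's inequality gives $\sum_Da_D^d\le Cj^d$. Split each $D$ into $\lceil a_D\rceil^d$ equal cubes. The piecewise polynomials of degree $q$ on this partition form a space of dimension at most $Cj^d$.

A node $g_{\omega,b}$ is a polynomial on all but $Cj^{d-1}$ of the cubes $D$. On each exceptional cube, piecewise Taylor approximation has squared $L^2(\mu)$-error at most

$$C(ja_D)^{-2q}a_Dj^{-d}\le Cj^{-2q-d}.$$

The total squared error is thus at most $Cj^{-2q-1}$. The widths are bounded and decreasing, and they vanish once $l$ reaches the number of atoms. This proves (2.1). □

### 3.3 The Sampling Inequality

Estimate (3.4) with $D=\Omega_R$ contains the term $\log R$. To remove it we shall apply (3.3) on small cubes. The difficulty is that one hyperplane may meet many of these cubes. The next lemma allows us to discard the directions for which this happens.

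**Lemma 3.5.** *Let $h$ be as in (3.2), with $|b_i|\le2\sqrt d\,R$ and $\int_{\Omega_R}h^2\le E$. Let $\mathcal V$ be a set of at most $N$ unit vectors, where $N\ge1$, and let $L,T\ge4$. Then there are coefficients $c_i'$ with $|c_i'|\le|c_i|$ and*

$$c_i'=0\quad\text{whenever }|\omega_i\cdot v|\le1/T\text{ for some }v\in\mathcal V,\tag{3.6}$$

*such that $u'=\sum_ic_i'u_{\omega_i,b_i}$ satisfies*

$$|u-u'|\le C\Big(L^{-1}+(L^dNE/T)^{1/2}+(LNT)^{2d+2q+1}R^{-1/2}\Big)\tag{3.7}$$

*on every cell of $\Omega_R$ at distance at least $\sqrt R/2$ from the boundary.*

*Proof.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. On the unit sphere put

$$\beta(\omega)=1-\prod_{v\in\mathcal V}\big(1-\chi(T\omega\cdot v)\big).$$

The coefficients $c_i'=(1-\beta(\omega_i))c_i$ satisfy (3.6). We have $u-u'=(I-\Pi)h_\beta$, where $h_\beta=\kappa\sum_i\beta(\omega_i)c_ig_{\omega_i,b_i}$.

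Define $\varphi_a$ by $\widehat{\varphi_a}(\xi)=\chi(|\xi|/a)$. Convolution with $\varphi_a$ reproduces polynomials, and the weak derivatives of $h_\beta$ of order $q$ are bounded by $C$. Consequently

$$\|h_\beta-\varphi_L*h_\beta\|_\infty\le CL^{-q},\qquad\|\nabla^{q+1}(\varphi_{1/L}*h_\beta)\|_\infty\le CL^{-1}.$$

Since $\Pi$ is bounded in the supremum norm and reproduces polynomials of degree $q$, on every cell $Q$ we obtain

$$|u-u'|\le CL^{-1}+C\sup_Q|(\varphi_L-\varphi_{1/L})*h_\beta|.\tag{3.8}$$

Now define a Schwartz function $\Psi$ by

$$\widehat\Psi(\xi)=\beta(\xi/|\xi|)\big(\chi(|\xi|/L)-\chi(L|\xi|)\big).$$

By the Fourier slice theorem, the convolution of a Schwartz function with $g_{\omega,b}$ depends only on the restriction of its Fourier transform to the line $\mathbb R\omega$. As $\beta$ is even, it follows that

$$(\varphi_L-\varphi_{1/L})*h_\beta=\Psi*h.$$

The support of $\beta$ has measure at most $CN/T$, and $\widehat\Psi$ is supported in $1/L\le|\xi|\le2L$. The derivatives of $\widehat\Psi$ of order $j$ are bounded by $C_j(LNT)^j$. Therefore

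$$\|\Psi\|_{L^2(\mathbb R^d)}^2\le CL^dN/T,\qquad|\Psi(y)|\le C(LNT)^{2d+2q+1}|y|^{-d-2q-1}.$$

Let $x$ lie in one of the cells in question, and split $\int\Psi(y)h(x-y)\,dy$ according to whether $x-y\in\Omega_R$. By the Cauchy–Schwarz inequality, the part with $x-y\in\Omega_R$ is bounded by the second term of (3.7). In the other part $|y|\ge\sqrt R/2$, so that $|h(x-y)|\le C(R+|y|)^q\le C|y|^{2q}$. Integration gives the third term, and (3.8) completes the proof. □

**Theorem 3.6.** *Every measure $\mu$ produced by Method 3.3 satisfies*

$$\|h\|\le C\|h\|_{L^2(\mu)}+CR^{-q-d/2}|h|_q\qquad\text{whenever }|h|_q<\infty.\tag{3.9}$$

*Proof.* By homogeneity and uniform approximation it suffices to treat $h\in\mathrm{co}(G_q)$. Replace $h$ by $\kappa R^qh(\cdot/R)$. The new function has the form (3.2) with $|b_i|\le2\sqrt d\,R$. Put

$$S=\int h^2d\nu,\qquad E=S+\int_{\Omega_R}h^2.$$

We have to show that $E\le CS+C$. By (3.1),

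$$\sum_{x\in X}u(x)^2+\int_{\Omega_R}(\Pi h)^2\le CS,\qquad\int_{\Omega_R}u^2\le CE.\tag{3.10}$$

Fix $0<t\le1$ and let $M=(2+E)/t\ge2$. We claim that

$$|\{x\in\Omega_R\setminus\Gamma:|u|>t\}|\le2\,\#\{x\in X:|u(x)|>t/16\}+Ct^{-p}\log^2M.\tag{3.11}$$

Let $A=A(d,q)$ be a large constant, to be fixed below. If $\log R\le A\log^2M$, the claim follows from (3.3) with $D=\Omega_R$. We therefore assume $\log R>A\log^2M$.

*Step 1: removal of directions.* Call a cell in $\Omega_R\setminus\Gamma$ a *peak* if $|u|>t$ somewhere in it. By the Lipschitz bound, each peak contributes at least $ct^{d+2}$ to $\int u^2$. By (3.10) there are at most $CM^{d+2}$ peaks.

Let $\mathcal V$ consist of the directions joining the centres of two distinct peaks, and apply Lemma 3.5 with $N=CM^{2d+4}$. Choose first $L$ and then $T$ as sufficiently large fixed powers of $M$. The first two terms of (3.7) then add up to at most $1/(32M)$. If $A$ is large, the third term obeys the same bound. Hence

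$$|u-u'|\le t/16\tag{3.12}$$

on all cells of $\Omega_R$ at distance at least $\sqrt R/2$ from the boundary.

*Step 2: choice of radii.* For the centre $x$ of a peak, let $\gamma(x,\rho)$ be the sum of $|c_i'|$ over the nodes whose hyperplanes have distance at most $\rho$ from $x$. Put

$$\rho_j=\sqrt d\,(15\sqrt d\,T)^j.$$

Only hyperplanes meeting the peak contribute to $u'$ there, so (3.12) gives $\gamma(x,\rho_0)\ge t/2$. Since $\gamma\le1$, there is $j=j(x)\le\log_2(2/t)$ with

$$\gamma(x,\rho_{j+1})\le2\gamma(x,\rho_j).\tag{3.13}$$

Write $\rho(x)=\rho_{j(x)}$. If $A$ is large enough, then $\rho_{j(x)+1}\le\exp(C\log^2M)\le\sqrt R/2$. This fixes $A$.

*Step 3: separation of the clusters.* Each peak lies in the closed ball of radius $T\rho(x)$ about its centre $x$. By Vitali's lemma we can select disjoint balls from this family whose triples cover all peaks.

Let $x\ne x'$ be selected centres. If the hyperplane of a node lies within $\rho(x)$ of $x$ and within $\rho(x')$ of $x'$, then

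$$|\omega_i\cdot(x-x')|\le\rho(x)+\rho(x')<|x-x'|/T,$$

and so $c_i'=0$ by (3.6). Summing over the selected centres, we obtain

$$\sum_x\gamma(x,\rho(x))\le1.\tag{3.14}$$

Cover each tripled ball by the at most $2^d$ dyadic cubes that meet it and have side in $[6T\rho(x),12T\rho(x))$. These cubes lie within distance $\rho_{j(x)+1}$ of $x$. They are therefore contained in $\Omega_R$, and (3.12) holds on them. Keep only the maximal cubes. They form a disjoint family $\mathcal D$ that covers the peaks.

Let $\gamma_D\le1$ be the sum of $|c_i'|$ over the hyperplanes meeting $D$. By (3.13) and (3.14),

$$\sum_{D\in\mathcal D}\gamma_D\le2^{d+1}.\tag{3.15}$$

*Step 4: summation.* On $D\in\mathcal D$, the function $u'$ is $\gamma_D$ times the remainder of an element of $\mathcal H$. If $\gamma_D\le t/2$, then $|u'|\le t/2$ on $D$. Otherwise apply (3.3) at the level $t/(2\gamma_D)$ to the good sample $X_{\tau_D}\cap D$, which is contained in $X$. The side of $D$ is at most $\exp(C\log^2M)$, and $\gamma_D^p\le\gamma_D$. In both cases,

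$$|\{x\in D:|u'|>t/2\}|\le2\,\#\{x\in X\cap D:|u'(x)|>t/8\}+C\gamma_Dt^{-p}\log^2M.$$

Summing over $\mathcal D$ and using (3.12) and (3.15) proves (3.11).

Multiply (3.11) by $2t$ and integrate over $(0,1)$. Since $p<2$, together with (3.10) this gives

$$\int_{\Omega_R\setminus\Gamma}h^2\le CS+C\log^2(2+E).$$

For the boundary layer, apply (3.4) to $\Lambda^qh(\cdot/\Lambda)\in\mathcal H$ and the sample $X'$. After scaling back,

$$\int_\Gamma h^2\le CS+C\Lambda^{-2q-d}\log(2\Lambda R)\le CS+C.$$

Altogether $E\le CS+C\log^2(2+E)\le CS+E/2+C'$, which proves the theorem. □

### 3.4 Optimal Parameter Choices

Given a budget of $m$ measurements, let $R\ge2$ be the largest power of two for which the bound on the number of atoms in Lemma 3.4 is at most $m$. Take $\mu$ from Method 3.3. If there is no such $R$, then $m\le C$, and we take unit mass at one uniformly distributed point. In this case Lemma 3.4 and (3.9) hold trivially with $R=1$.

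For a noise level $0\le\delta\le1$ put

$$e_m=m^{-\frac12-\frac qd},\qquad\varepsilon=\max\{\delta,e_m\},\qquad\alpha=\frac{2q+1}{2d},\tag{3.16}$$

and run Algorithm 2.1 in $Y=L^2(\mu)$. It reads $f^\delta$ only at the atoms of $\mu$.

**Theorem 3.7.** *Let $G\subset B\,\overline{\mathrm{co}}(G_q)$, $f\in\overline{\mathrm{co}}(G)$ and $\|f-f^\delta\|\le\delta\le1$. With the choices above, Algorithm 2.1 uses at most $m$ values of $f^\delta$, stops after $n=\lceil\varepsilon^{-2d/(d+2q+1)}\rceil$ steps, and satisfies*

$$\big(\mathbb E\|f-f_n^\delta\|^2\big)^{1/2}\le C\big(\delta+m^{-\frac12-\frac qd}\big),\qquad\mathbb E\Big(\sum_{i\le n}|c_i|\Big)^2\le C,$$

*where $C=C(d,q,B)$. In particular, for $\delta>0$ the error is $\mathcal O(\delta)$ with*

$$m=\big\lceil\delta^{-\frac{2d}{d+2q}}\big\rceil\ \text{measurements}\quad\text{and}\quad n=\big\lceil\delta^{-\frac{2d}{d+2q+1}}\big\rceil\ \text{nodes}.$$

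*Proof.* Let $\eta=\|f-f^\delta\|_{L^2(\mu)}$. By (3.5), this quantity is almost surely independent of the representative of $f^\delta$, and $\mathbb E\eta^2\le C\delta^2$.

Widths are unchanged by taking closed convex hulls, so Lemma 3.4 gives (2.1) for $G$ with $W\le CB$. Moreover, $f$ is a uniform limit of elements of $\mathrm{co}(G)$. Thus Theorem 2.2 applies in $L^2(\mu)$ and gives

$$\|f-f_n^\delta\|_{L^2(\mu)}\le3\eta+C\varepsilon,\qquad|f-f_n^\delta|_q\le B\Big(1+\sum|c_i|\Big)\le C(1+\eta/\varepsilon).$$

Since $R^{-q-d/2}\le Ce_m\le C\varepsilon$, Theorem 3.6 yields

$$\|f-f_n^\delta\|\le C(\eta+\varepsilon).\tag{3.17}$$

Squaring and taking expectations proves the assertions. □

**Remark 3.8.** Estimate (3.17) holds for every realization of $\mu$, simultaneously for all $f$ and all data. If the noise is bounded at the measurement points, one fixed point set therefore suffices. In particular, exact values at $m$ fixed points determine every $f\in\overline{\mathrm{co}}(G_q)$ up to an error $Ce_m$.

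## 4 Applications

### 4.1 Sigmoidal Networks

Let $G$ consist of the nodes $c\,\sigma(a\cdot x+b)$, with bounded parameters and $\sigma\in C^{q+1}(\mathbb R)$. Such a node equals $\psi(\omega\cdot x)$ with $|\omega|=1$ and $\psi$ uniformly bounded in $C^{q+1}[-\sqrt d,\sqrt d]$. By Taylor's formula it differs from

$$\frac1{q!}\int_{-\sqrt d}^{\sqrt d}(\omega\cdot x-y)_+^q\,\psi^{(q+1)}(y)\,dy$$

by a polynomial of degree at most $q$ with bounded coefficients. Hence $G\subset B\,\overline{\mathrm{co}}(G_q)$ for some $B$, and Theorem 3.7 applies. With $q=1$ this covers the twice continuously differentiable ridge constructions of [5, Section 4.2].

### 4.2 Radial Basis Functions

Without ridge structure we obtain the same exponent, but we do not remove the logarithm. In the next theorem, constants also depend on $G$.

**Theorem 4.1.** *Let $G=\{c\Phi(\cdot,\theta):|c|\le B,\ \theta\in P\}$, where $P$ is a bounded subset of a Euclidean space. Suppose that the functions $\Phi(\cdot,\theta)$ are bounded in $C^q(\Omega)$ and that $\theta\mapsto\Phi(\cdot,\theta)$ is Lipschitz into $C(\Omega)$. In (3.16) take instead*

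$$\alpha=q/d,\qquad e_m=\min\{1,\ m^{-1/2-q/d}\log^{3/2}(2m)\}.$$

*Then there is a random measure $\mu$ with at most $m$ atoms such that Algorithm 2.1 in $L^2(\mu)$ satisfies $(\mathbb E\|f-f_n^\delta\|^2)^{1/2}\le C(\delta+e_m)$ whenever $f\in\overline{\mathrm{co}}(G)$ and $\|f-f^\delta\|\le\delta\le1$.*

*Proof.* Replace $\mathcal H$ by the absolutely convex combinations of the functions $\kappa R^q\Phi(\cdot/R,\theta)$. By Taylor's formula, for small $\kappa$ the remainders are again bounded by $1$ and $1$-Lipschitz on each cell of $\Omega_R$.

Draw independent terms from such a combination according to its weights. Apply Hoeffding's inequality at $(CR/t)^d$ points that are $t/32$-dense in each cell. This shows that some average of $Ct^{-2}\log(2R/t)$ terms approximates the remainder uniformly within $t/8$. Rounding $\theta$ and $\zeta$ gives a $t/4$-net with $\log\#\mathcal N_t\le Ct^{-2}\log^2(2R/t)$.

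The proof of Lemma 3.2 now yields (3.3) on $\Omega_R$, with this bound as its last term. Multiply by $2t$ and integrate over $R^{-d/2}\le t\le1$. The smaller levels contribute at most $1$ to $\int u^2$. We obtain (3.4) with $\log^3(2R)$ in place of $\log(2\ell)$.

Take a random sample conditioned to be good, scale its stencils to $\Omega$, and give each point mass $R^{-d}$. For $R^d\asymp m$, this measure has bounded mass and satisfies (3.5). It also satisfies

$$\|h\|\le C\|h\|_{L^2(\mu)}+Ce_ma\qquad\text{for }h\in a\,\overline{\mathrm{co}}(G).$$

Uniform piecewise polynomial approximation gives (2.1) with $\alpha=q/d$. The proof of Theorem 3.7 now applies, with bounded $m$ treated as in Section 3.4. □

The radial basis functions of [5, Section 4.3] satisfy these assumptions with $q=2$.

### 4.3 Convergence in Stronger Norms

**Corollary 4.2.** *In Theorem 3.7 or 4.1, suppose in addition that $G$ is bounded in $H^s(\Omega)$ and that $e_m\le\delta$. Then, for $0\le r<s$,*

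$$\big(\mathbb E\|f-f_n^\delta\|_{H^r(\Omega)}^2\big)^{1/2}=\mathcal O\big(\delta^{(s-r)/s}\big).$$

*Proof.* The coefficient bound gives $\|f-f_n^\delta\|_{H^s}\le C(1+\eta/\delta)$. By (3.17) and the interpolation inequality, the $H^r$-error is at most $C\delta^{1-r/s}(1+\eta/\delta)$. It remains to use $\mathbb E\eta^2\le C\delta^2$. □

This exponent is three times the one obtained from complete data in [5, Corollary 4.13].

## 5 Sharpness of the Estimates

The lower bound uses the classical argument of hiding a bump between the measurement points. The variation norm of the bump is estimated by Radon inversion, as in [11].

**Theorem 5.1.** *Let $0\le\delta\le1$. Consider any method, possibly randomized and adaptive, that reads at most $m$ point values of $f^\delta$ and returns a function $\tilde f\in L^2(\Omega)$. Then there are $f\in\overline{\mathrm{co}}(G_q)$ and continuous data with $\|f-f^\delta\|\le\delta$ such that*

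$$\mathbb E\|f-\tilde f\|\ge c\big(\delta+m^{-\frac12-\frac qd}\big),\qquad c=c(d,q)>0.$$

*Proof.* For a small $c_1\in(0,1]$, both constants $\pm c_1\delta$ belong to $\overline{\mathrm{co}}(G_q)$ and are compatible with $f^\delta=0$. For one of them the expected error is at least $c_1\delta$.

Next fix $0\ne\phi\in C_c^\infty((0,1)^d)$. Fourier inversion in polar coordinates gives

$$\phi(x)=\int_{|\omega|=1}F_\omega(\omega\cdot x)\,d\omega,\qquad F_\omega(y)=\frac1{2(2\pi)^d}\int_{\mathbb R}|r|^{d-1}\widehat\phi(r\omega)e^{iry}\,dr.$$

The function $|r|^{d-1}r^{q+1}\widehat\phi(r\omega)$ has $q+2$ integrable weak derivatives, uniformly in $\omega$. Hence $|F_\omega^{(q+1)}(y)|\le C(1+|y|)^{-q-2}$. Since $F_\omega$ vanishes at infinity, it follows that

$$F_\omega(y)=\frac1{q!}\int_{\mathbb R}(y-b)_+^qF_\omega^{(q+1)}(b)\,db.$$

For $z\in\Omega$ and $0<a\le1$, the bump $\phi_z(x)=a^q\phi((x-z)/a)$ thus has the representation

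$$\phi_z(x)=\frac1{q!}\iint(\omega\cdot(x-z)-ab)_+^qF_\omega^{(q+1)}(b)\,db\,d\omega.$$

Each ridge function in this integral either belongs to $G_q$ or is a polynomial on $\Omega$. In both cases its variation norm is at most $C(1+|b|)^q$. After multiplying $\phi$ by a constant, we therefore have $|\phi_z|_q\le1$ for all $z$ and $a$.

Take $a=\lceil(2m)^{1/d}\rceil^{-1}$ and divide $\Omega$ into cubes of side $a$. There are at least $2m$ of them. When the method is run on zero data, the interior of some cube $z+[0,a]^d$ is therefore left unread with probability at least $1/2$. On this event the method returns the same output for $f=f^\delta=\phi_z$ as for $f=f^\delta=-\phi_z$. For one of the two signs,

$$\mathbb E\|f-\tilde f\|\ge\tfrac12\|\phi_z\|=\tfrac12a^{q+d/2}\|\phi\|\ge cm^{-1/2-q/d}.$$

The larger of the two lower bounds gives the assertion. □

Theorems 3.7 and 5.1 show that the minimax error for ReLU$^q$ networks is of exact order $\delta+m^{-1/2-q/d}$. By Remark 3.8, the deterministic $L^2$ sampling numbers of $\overline{\mathrm{co}}(G_q)$ are of exact order $m^{-1/2-q/d}$.

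**Remark 5.2.** For $d\ge2$ the network size in Theorem 3.7 is optimal up to a logarithm among networks with bounded coefficient sums. By [15], covering $\overline{\mathrm{co}}(G_q)$ with $L^2$-balls of radius $C\delta$ requires at least $\exp(c\delta^{-2d/(d+2q+1)})$ balls for small $\delta$. Rounding the parameters covers the $n$-node networks with bounded coefficient sum by $\exp(Cn\log(n/\delta))$ balls of radius $\delta$. A uniform error $\mathcal O(\delta)$ therefore requires $n\log(n/\delta)\ge c\delta^{-2d/(d+2q+1)}$.

## References

[1] N. Alon. Uniformly discrete forests with poor visibility. *Combin. Probab. Comput.*, 27:442–448, 2018.

[2] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *J. Complexity*, 31:502–516, 2015. Russian original, 1959.

[3] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39:930–945, 1993.

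[4] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.*, 36:64–94, 2008.

[5] M. Burger and A. Hofinger. Regularized greedy algorithms for network training with data noise. *Computing*, 74:1–22, 2005. Numbering refers to the preprint version.

[6] A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.*, 3:181–203, 2017.

[7] T. Jahn, T. Ullrich, and F. Voigtlaender. Sampling numbers of smoothness classes via $\ell^1$-minimization. *J. Complexity*, 79:101786, 2023.

[8] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20:608–613, 1992.

[9] Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. *Math. Models Methods Appl. Sci.*, 34, 2024. arXiv:2304.13332.

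[10] J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13:455–466, 1993.

[11] G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *International Conference on Learning Representations*, 2020.

[12] M. J. L. Orr. Regularization in the selection of radial basis function centers. *Neural Comput.*, 7:606–623, 1995.

[13] R. Parhi and R. D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory*, 69:1125–1140, 2023.

[14] J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inform. Theory*, 68:3354–3361, 2022.

[15] J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 24:481–537, 2024.

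[16] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems*, 23, 2010.

[17] F. Voigtlaender. $L^p$ sampling numbers for the Fourier-analytic Barron space. arXiv:2208.07605, 2022.

[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.
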